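# Depth and Smoothness of Triangular Flows: Sharp Exponents, Random Shears, and the Golden Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Knöthe–Rosenblatt map of an $s$-smooth density is in general only $s$-smooth, whereas an unconstrained transport map can gain a full derivative. We ask how smooth the layers can be when $m$ triangular maps are composed. Let $\sigma_*=(s+\sqrt{s^2+4})/2$. We show that three layers of smoothness $\sigma_*$ suffice in every dimension $d$, and that no fixed number of layers does better once $d$ is large. For $s\ge 3/2$, two layers come arbitrarily close, and the first can be drawn at random. The full derivative is gained if and only if $m\ge d$. For $1\le s\le 3/2$ and $d\ge4$ we find the optimal exponent at every depth. For $C^1$ densities it is $1$, $3/2$, $(1+\sqrt5)/2$ or $2$, according as $m=1$, $m=2$, $3\le m<d$ or $m\ge d$.

## 1 Introduction

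A triangular flow transports a target density $f$ to a source density $g$ by a map whose $k$th component depends only on $x_k,\dots,x_d$. With one monotone layer the map is forced: it is the Knöthe–Rosenblatt (KR) rearrangement. Its regularity dictates the function classes over which it is estimated. If $f$ is $s$-smooth, the KR map and its diagonal derivatives are $s$-smooth, and in general no better [12, 19]. This is one derivative less than the maps of Dacorogna and Moser [5] achieve.

In practice, layers are stacked with permutations in between. Irons, Scetbon, Pal and Harchaoui [12] call such compositions *Jacobian flows*, and analyze them with layers as smooth as the density. We ask whether depth can recover the missing derivative.

**Contributions.** We show that depth recovers a fraction of it, and we identify the fraction. We give three constructions, based on a random shear, a Weierstrass shear, and the Lie brackets of the layers' directions. We prove two impossibility results, which allow the whole flow to be tailored to the target. Together they determine the optimal exponent at all depths for $s\le3/2$ and $d\ge 4$, and at each fixed depth in high dimension for every $s\ge1$.

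## 2 Jacobian Flows

**Smoothness classes.** Let $Q=[0,1]^d$ with $d\ge2$, and fix a real $s\ge1$. We write $\mathcal C^\sigma=B^\sigma_{\infty,\infty}$ for the Hölder–Zygmund space. It equals $C^\sigma$ for non-integer $\sigma$ and contains it otherwise.

**Assumption 2.1.** The target $f$ is a positive density in $C^s(Q)$ that is $C^\infty$ near $\partial Q$. The source $g$ is a fixed positive density in $C^\infty(Q)$.

**Definition 2.2.** For $\sigma>s$, let $\mathcal T(s,\sigma)$ be the set of upper triangular bijections $U$ of $Q$ of class $\mathcal C^\sigma$ whose diagonal derivatives $D_kU_k$ are positive and lie in $\mathcal C^s$. A *flow of order $m$ and smoothness $\sigma$* is a map
$$S=U^m\circ\Sigma^m\circ\cdots\circ U^1\circ\Sigma^1,$$
with $U^j\in\mathcal T(s,\sigma)$ and permutation matrices $\Sigma^j$. Let $\sigma_m$ be the supremum of the $\sigma>s$ such that every $f$ in Assumption 2.1 satisfies $S\#f=g$ for some such flow. Set $\sigma_m=s$ if there is no such $\sigma$.

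The diagonal condition is the one imposed in [12, 19]. It keeps each term of the log-likelihood $s$-smooth.

**Leading directions.** Moving the permutations to the left, we may write $S=V^m\circ\cdots\circ V^1$, up to a permutation absorbed in $g$. Each $V^j$ is triangular in its own ordering. The first coordinate vector $a_j$ of that ordering is the *leading direction*: only the component $a_j\cdot V^j$ varies along it. We put $S^j=V^j\circ\cdots\circ V^1$ and $S^0=\mathrm{id}$.

**The optimal exponent.** Let $\sigma_*>1$ be the solution of $\sigma=s+1/\sigma$. Note that $\sigma_*\ge s+1/2$ exactly when $s\le3/2$.

**Theorem 2.3.**
1. We have $\sigma_1=s$, and $\sigma_m=s+1$ if and only if $m\ge d$.
2. If $s\le3/2$ and $d\ge4$, then $\sigma_2=s+1/2$, and $\sigma_m=\sigma_*$ for $3\le m<d$.
3. If $s\ge3/2$, $m\ge2$ and $d\ge4m^{\lceil\sigma_*\rceil-1}$, then $\sigma_m=\sigma_*$.
4. If $s\ge3/2$ and $3\le m<d\le1+m(m-1)/2$, then $\sigma_m=s+1/2$.

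Here is the heuristic behind $\sigma_*$. The $j$th layer moves mass along the preimages under $S^{j-1}$ of lines parallel to $a_j$. Suppose that paths of length $\delta$ along these curves reach distance $h$ in every direction. Then an oscillation of $f$ of wavelength $h$ and amplitude $h^s$ can be removed by a displacement of size $h^s\delta$. Curves of class $\mathcal C^\sigma$ can leave their Taylor polynomials by $\delta^\sigma$, which gives $\delta=h^{1/\sigma}$ and hence $\sigma=s+1/\sigma$.

## 3 Gains from Depth

Proofs for this section and the next are in the Supplement.

**Random shears.** One layer drawn independently of the target already smooths the KR map.

**Theorem 3.1.** Fix $c\in(0,1/2)$. There is a random layer $V\in\mathcal T(s,\sigma_*)$ of the form
$$V_k(x)=x_k+\chi(x_k)W_k(x_d)\quad(k<d),\qquad V_d(x)=x_d,$$
whose law depends only on $s,d,c$, with the following property. Let $f$ satisfy Assumption 2.1 and be smooth outside $[c,1-c]^d$. Almost surely, the KR map from $V\#f$ to $g$, in the reversed ordering, lies in $\mathcal T(s,\tau)$ for all $s<\tau<\min\{\sigma_*,s+1/2\}$.

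After transforming the sample by $V$, the Kullback–Leibler estimator of [12] can therefore be run over smoother maps without misspecification.

**Rough shears and Lie brackets.** With $\mu$ the Möbius function, let
$$n_1=m,\qquad n_k=\frac1k\sum_{l\mid k}\mu(l)(m-1)^{k/l}\quad(k\ge2),\qquad r(m,d)=\min\{r:n_1+\dots+n_r\ge d\}.$$

**Theorem 3.2.** Let $m\ge3$ or $m\ge d$. Every $f$ in Assumption 2.1 is pushed to $g$ by a flow of order $m$ and smoothness $\max\{\sigma_*,\,s+1/r(m,d)\}$.

Witt's formula appears with $m-1$ generators because the directions of two consecutive layers always commute.

## 4 Limits of Depth

**Theorem 4.1.** There is a density $f$ satisfying Assumption 2.1 with the following property. Let $m\ge2$ and $k\ge1$. Assume either that $k=1$ and $m<d$, or that $d\ge4m^k$. If a flow of order $m$ and smoothness $\sigma$ pushes $f$ to $g$, then
$$\sigma\le\max\{\sigma_*,\,s+1/(k+1)\}.$$

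The proof is local, and applies equally to the arbitrary orthogonal matrices $\Sigma^j$ allowed in [12].

**Theorem 4.2.** If $d\ge4$, then $\sigma_2\le s+1/2$.

*Proof of Theorem 2.3.* We may take $g$ uniform (Section A.1). Let $w\in C_c^s(0,1)$ have mean zero, satisfy $|w|<1$, and lie in no $\mathcal C^\sigma$ with $\sigma>s$. Put $f=1+\prod_kw(x_k)$. The KR map with leading direction $e_i$ has the component $x_i+\int_0^{x_i}w\cdot\prod_{k\ne i}w(x_k)$, so $\sigma_1=s$. Since $f=\det DS$, we also have $\sigma_m\le s+1$.

The remaining claims follow from Theorems 3.1–4.2. We use that $r=1$ if and only if $m\ge d$, and $r\le2$ if and only if $d\le1+m(m-1)/2$. ∎

**Remark 4.3.** Let $s\ge2$ be an integer. Then $\sigma_m=\sigma_*$ for $2\le m\le(d/4)^{1/s}$. On the other hand, $\sigma_m\ge s+1/s>\sigma_*$ for $m\ge C_sd^{1/s}$. So the depth needed to exceed $\sigma_*$ is of exact order $d^{1/s}$.

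## 5 Discussion

**Related work.** The regularity of a single KR map is studied in [12, 19] and surveyed in [1]. Koehler, Mehta and Risteski [14] study depth and conditioning for affine couplings. We know of no earlier exponent above $s$ for exact transport by fewer than $d$ triangular layers. Near the identity, the case $m\ge d$ is to be expected from factoring a Dacorogna–Moser map one coordinate at a time.

Khesin and Lee [13] prove a Moser theorem along bracket-generating distributions, using flows of time-dependent vector fields. Haller and Teichmann [10] factor diffeomorphisms into fiber-preserving ones. Both work in the smooth category. The gain $1/r$ from brackets of length $r$ is familiar from linear subelliptic theory [17]. Our iteration is of Nash–Moser type, in the spirit of [11].

Theorem 3.1 is an instance of regularization by noise. Catellier and Gubinelli [3] show that averaging along a fractional Brownian path of index $H$ gains almost $1/(2H)$ derivatives. Gerencsér [8] extends the resulting well-posedness theory to $H>1$. We need no time regularity of the averaged field, and obtain $\min\{1/H,1/2\}$ for our process of regularity $H>1$. The proof combines velocity averaging [9] with a John–Nirenberg stopping argument, as used for stochastic processes in [15].

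**Conclusion.** The optimal smoothness is constant over long ranges of depth, and in high dimension a few layers achieve all that any fixed depth can. Two cases remain open. For $s>3/2$ and intermediate depths, Theorems 3.2 and 4.1 give different brackets of $m$ for each gain $1/k$, so $\sigma_m$ is only bounded between them. For $d=3$, we only place $\sigma_2$ between $\sigma_*$ and $s+1/2$. Our results concern the maps and do not change the minimax rate for estimating $f$.

# Supplement

## A Detailed proofs

### A.1 Preliminaries

Fix an integer $K>s+1$, and put $\|p\|_{k,h}=\sum_{l\le k}h^l\|\nabla^lp\|_\infty$. Let $p_h$ denote smoothing at scale $h$ by a compactly supported kernel whose moments of orders $1,\dots,K$ vanish. We use these standard facts for $0<\sigma\le s+1$; see [18] for background.

- **(F1)** If $h_n$ decreases geometrically and $\|p^n\|_{K,h_n}\le Mh_n^\sigma$, then $\|\sum_n p^n\|_{\mathcal C^\sigma}\lesssim M$.
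- **(F2)** If $p\in\mathcal C^\sigma$, then $\|p-p_h\|_\infty$, $\|p_h-p_{\theta h}\|_{k,h}$ and the $K$th differences of $p$ with step $h$ are $O(h^\sigma)$. Also $\|p_h\|_{\mathcal C^{\sigma'}}=O(h^{\sigma-\sigma'})$ for $\sigma'>\sigma$.
- **(F3)** $\mathcal C^\sigma$ is an algebra, stable under smooth functions, with a linear norm bound on sets bounded in $L^\infty$. For $\sigma'>1$, the $\mathcal C^{\sigma'}$ diffeomorphisms form a group, which acts boundedly on $\mathcal C^\sigma$ when $\sigma\le\sigma'$.

Thus $\mathcal T(s,\sigma)$ is a group, and it contains the KR map between any two positive $\mathcal C^\sigma$ densities. In particular we may take $g$ uniform.

Write $A^*\rho=(\rho\circ A)\det DA$. We shall use the identities
$$A^*(\operatorname{div}Z)=\operatorname{div}\big(\operatorname{adj}(DA)\,Z\circ A\big),\qquad \partial_\lambda A_\lambda^*\rho=\operatorname{div}\big((\rho\circ A_\lambda)\operatorname{adj}(DA_\lambda)\,\partial_\lambda A_\lambda\big).\tag{1}$$

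### A.2 Proof of Theorem 3.1

Let $\sigma=\sigma_*$ and $\gamma=\min\{1/\sigma,1/2\}$. Take $\chi\in C_c^\infty(0,1)$ equal to $1$ on $[c/4,1-c/4]$, and $\zeta\in C_c^\infty(-1,2)$ equal to $1$ on $[0,1]$. For a dyadic interval $I=[t_I,t_I+|I|]\subset[0,1]$, put $\tau_I=(t-t_I)/|I|$. Define
$$W(t)=\varepsilon\sum_I|I|^\sigma(Z_I+\tau_IZ_I')\,\zeta(\tau_I),$$
where the $Z_I,Z_I'$ are independent and uniform on the unit ball of $\mathbb R^{d-1}$. By (F1), $V\in\mathcal T(s,\sigma)$ for a small deterministic $\varepsilon$.

**Reduction.** Write $f=f_0+f_1$, with $f_0$ smooth and $f_1$ supported in $[c/2,1-c/2]^d$. In coordinates $(y,t)\in\mathbb R^{d-1}\times\mathbb R$,
$$V\#f=V\#f_0+f_1(y-W(t),t),\qquad V\#f_0\in\mathcal C^\sigma.$$
The KR map consists of conditional distribution functions. These are obtained from $\int_0^t(V\#f)(y,t')\,dt'$ by integrating in $y$ and taking quotients. So it suffices to show that $\int_0^tf_1(y-W(t'),t')\,dt'$ is $C^\tau$ for non-integer $\tau<s+\gamma$. This can be checked in $y$ and $t$ separately, and it is clear in $t$.

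Decompose $f_1$ in $y$ into a smooth part and dyadic pieces $f^h$ as in (F2). Each component $F$ of $h^{l-s}\nabla_y^lf^h$, $l\le K$, is bounded and has $\nabla_yF=O(1/h)$. It also has the form $h\operatorname{div}_yH$ with $H$ bounded. By (F1), it is enough to prove that almost surely
$$\sup_{y,t}\Big|\int_0^tF(y-W(t'),t')\,dt'\Big|\lesssim h^\gamma\log^2(1/h).\tag{2}$$

**One interval.** Fix $y$, and let $\delta\asymp h^{1/\sigma}$ be dyadic. Let $|I|\ge\delta$, and condition on all coefficients other than $Z_I,Z_I'$. The integral over $I$ is then
$$J_I=|I|\int_0^1G(Z_I+\tau Z_I',\tau)\,d\tau,$$
where $G(\cdot,\tau)$ is a translate of $F$ dilated by $\varepsilon|I|^\sigma$ and cut off outside a fixed ball. Hence $\|G(\cdot,\tau)\|_{L^2}\lesssim1$ and $\|G(\cdot,\tau)\|_{H^{-1}}\lesssim h|I|^{-\sigma}$.

The variable $\xi\cdot Z_I'$ has density $O(1/|\xi|)$. Applying Plancherel's theorem in space and then in $\tau$, we get
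$$\mathbb EJ_I^2\lesssim|I|^2\!\int\mathbb E\Big|\int_0^1\hat G(\xi,\tau)e^{\mathrm i\tau\xi\cdot Z_I'}d\tau\Big|^2d\xi\lesssim|I|^2\!\int_0^1\|G(\cdot,\tau)\|^2_{H^{-1/2}}d\tau\lesssim h|I|^{2-\sigma}\lesssim h^{2\gamma}.$$

**A maximal inequality.** Let $A_n$ be the integral over $[0,n\delta]$, for $n\le N=1/\delta$. It is measurable for the $\sigma$-field $\mathcal F_n$ generated by the coefficients with $t_I-|I|<n\delta$.

The interval $[(n+1)\delta,1]$ is a union of $O(\log(1/h))$ non-overlapping dyadic intervals with $|I|\ge\delta$ and $t_I-|I|\ge n\delta$. Their coefficients are independent of $\mathcal F_n$. So for $a=Ch^\gamma\log(1/h)$,
$$|A_{n+1}-A_n|\le a,\qquad\mathbb E\big[|A_N-A_n|\mid\mathcal F_n\big]\le a.$$
For stopping times $T\le T'\le N$, it follows that $\mathbb E[|A_{T'}-A_T|\mid\mathcal F_T]\le2a$. Each further excursion of size $4a$ thus has conditional probability at most $1/2$. Therefore $\mathbb P(\max_n|A_n|\ge5al)\le2^{-l}$.

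Take $l=C\log(1/h)$ and a union bound over a grid of $y$ with mesh $h^2$. The Borel–Cantelli lemma gives (2). ∎

### A.3 Proof of Theorem 3.2

Since identity layers can be added, it suffices to treat two cases:

- **(N)** $m\le d$, $r=r(m,d)<\sigma_*$ and $\gamma=1/r$;
- **(W)** $m=3$ and $\gamma=1/\sigma_*$.

Put $\sigma=s+\gamma$. In both cases $\sigma+\gamma>2$, and we fix $\beta$ with $1-\gamma<\beta<\min\{1,\sigma-1\}$.

#### A.3.1 Bases and words

A *base* consists of coordinate vectors $a_j$ and maps $B^j$ of $\mathbb R^d$, $j\le m$, with the following property. In some ordering that starts with $a_j$, each $B^j_k(x)-x_k$ depends only on the coordinates after $k$. Thus $B^j$ preserves volume and commutes with translations along $a_j$.

For scalar functions $u=(u_1,\dots,u_m)$, put
$$V^j=B^j+u_ja_j,\qquad F(u)=\det DS^m,\qquad T_j(t)=(S^{j-1})^{-1}\circ(S^{j-1}+ta_j).$$
We call the $S^{j-1}$ *charts*, the $T_j(t)$ *moves*, and compositions of moves *words*. All charts will be $C^1$-close to the identity. Changing them by $\epsilon$ in supremum norm near a trajectory therefore changes a word of bounded length by $O(\epsilon)$.

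**Lemma A.1.** For every small $\kappa>0$ there is $N$ with the following property. For every $M$ there are $h_*>0$ and a base in $\mathcal C^\sigma$ with $\|B^j-\mathrm{id}\|_{C^1}\le\kappa$, such that the following holds whenever $\|u\|_{\mathcal C^\sigma}\le M$, $\|u\|_\infty\le h_*$ and $0<\tau\le h_*$.

There are at most $N$ words $\Psi_i$, each of at most $N$ moves with $|t|\le N\tau^\gamma$, such that the matrix $G(x)$ with columns $(\Psi_i(x)-x)/\tau$ satisfies $|G|\le N$ and $GG^\top\succeq I/N$ on $Q$.

*Proof in case (N).* Consider the graded Lie algebra generated by $\xi_1,\dots,\xi_m$ with relations $[\xi_j,\xi_{j+1}]=0$. Its enveloping algebra has Hilbert series $1/((1-t)(1-(m-1)t))$ [2, 6]. By the Poincaré–Birkhoff–Witt theorem, its graded pieces have dimensions $n_k$.

Divide by all degrees above $r$ and by a subspace of degree $r$, so that the dimension becomes $d$. Complete the generators to a basis $\xi_1,\dots,\xi_d$ of iterated brackets. On the simply connected group, use the coordinates
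$$\Theta_j(y)=\exp\Big(\sum_{i\ne j,j+1}y_i\xi_i\Big)\exp(y_j\xi_j+y_{j+1}\xi_{j+1}),\qquad1\le j<m,$$
and set $\Theta_0=\Theta_1$, $\Theta_m=\Theta_{m-1}$. Put $a_j=e_j$ and $B^j=\Theta_j^{-1}\circ\Theta_{j-1}$.

In both $\Theta_{j-1}$ and $\Theta_j$, right multiplication by $\exp(t\xi_j)$ is translation by $te_j$. So $B^j-\mathrm{id}$ does not depend on $y_j$. By the Baker–Campbell–Hausdorff formula, its $i$th component is a polynomial in coordinates of degree lower than that of $\xi_i$, without constant or linear terms. Listing $y_j$ first and the others by decreasing degree, we obtain a base. Conjugating by a dilation and cutting off outside a large box makes it $\kappa$-close to the identity.

For $u=0$, the move $T_j$ is the flow of the left-invariant field $\xi_j$. The brackets $\xi_1,\dots,\xi_d$ are everywhere independent. Recall that, for smooth vector fields, each bracket $X$ of length $l$ has an iterated commutator of flows with times $\pm t$ equal to $\mathrm{id}+t^lX+O(t^{l+1})$, uniformly over bounded families [16]. Use these $d$ words with $t=\tau^{1/l}$.

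For general $u$, fix $r<\sigma'<\min\{\sigma,r+1\}$. By interpolation, $u$ is small in $C^{\sigma'}$ when $h_*$ is small. Replace the charts by their Taylor polynomials of degree $r$ at $x$. This changes the words by $O(t^{\sigma'})=o(\tau)$, and the resulting brackets at $x$ are close to those for $u=0$. So $G$ is close to the frame $(\xi_i)$, and $N$ does not depend on $M$. ∎

*Proof in case (W).* Take $a_1=a_3=e_d$, $a_2=e_1$ and $B^1=B^3=\mathrm{id}$. Let $B^2(x)=x+W(x_d)$, where
$$W(z)=\Lambda\sum_{\nu\ge\nu_0}b^{-\nu\sigma}\sin(b^\nu z)\,e_{k(\nu)}.$$
Here $k(\nu)\in\{1,\dots,d-1\}$ is congruent to $\nu$ modulo $d-1$, $b$ is a large even integer, and $\Lambda\ge1$. We choose $b$, $\Lambda$, $\nu_0$, $h_*$ in this order.

We have $S^2=Y+W\circ Y_d$, where $Y=(\mathrm{id}+u_2e_1)\circ(\mathrm{id}+u_1e_d)$ and $\|Y-\mathrm{id}\|_{\mathcal C^\sigma}\le C_M$. The last two choices make $\|W\|_{C^1}$ and $\|Y-\mathrm{id}\|_{C^1}$ smaller than any given $\kappa'\le\kappa$.

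The move $T_1(t)$ is translation by $te_d$. Define the words
$$C_1=T_1(-t)T_3(t),\qquad C_{k+1}=T_1(-t)\,C_k\,T_1(t)\,C_k^{-1}.$$
Write $C_k=\mathrm{id}+c_k$, and let $\Delta$ be the difference operator with step $t$ in the last variable. Then
$$c_{k+1}=(\Delta c_k)\circ C_k^{-1},\tag{3}$$
so that $c_k=O(\kappa't)$ and $\nabla c_k=O(\kappa')$. We claim that, uniformly in $x$ as $t\to0$,
$$c_K(x)=-(\Delta^KW)(Y_d(x))+O_b\big((C_M+\kappa'\Lambda)t^\sigma\big)+o(t^\sigma).\tag{4}$$

Let $P_Y$ and $P_W$ be the Taylor polynomials of degree $\lfloor\sigma\rfloor$ of the smoothings $Y_t$ at $x$ and $W_t$ at $Y_d(x)$. Their coefficients are $O(\log(1/t))$. Put $A'=P_Y+P_W\circ(P_Y)_d$ and $R=S^2-A'$. Within distance $O(t)$ of $x$,
$$|R|+t|\nabla R|\lesssim\Lambda't^\sigma,\qquad R=(W-P_W)\circ Y_d+O(C_Mt^\sigma),$$
where $\Lambda'=C_b(\Lambda+C_M)$. Let primes denote the words built with $A'$ in place of $S^2$. All derivatives of $c_1'$ are $O(t)$ up to logarithms. By (3), $c_K'$ is $O(t^K)$ up to logarithms, hence $o(t^\sigma)$.

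Subtracting the equations that define $T_3$ and $T_3'$ gives $A'\circ T_3-A'\circ T_3'=R-R\circ T_3$. This is the case $k=1$ of
$$c_k-c_k'=-\Delta^kR+O(\kappa'\Lambda't^\sigma).$$
The general case follows by induction from (3). Indeed, $C_k^{-1}-(C_k')^{-1}=O(\Lambda't^\sigma)$, $\nabla c_k'=O(\kappa')$, and $C_k^{-1}-\mathrm{id}=O(\kappa't)$. Finally, $Y_d(x+lte_d)=Y_d(x)+lt+O(\kappa't)$ for $l\le K$, and $\Delta^KP_W=0$. This proves (4).

Now take $t=\pi b^{-\nu}$. The frequencies above $b^\nu$ are annihilated by $\Delta$, and summing the lower ones gives
$$\Delta^KW(z)=\Lambda b^{-\nu\sigma}\big[(-2)^K\sin(b^\nu z)\,e_{k(\nu)}+O(b^{\sigma-K})\big].$$
Conjugating $C_K$ by $T_1(t/2)$ replaces the sine by a cosine, up to $O(\kappa')$. Taking $b$ large, then $\Lambda$ large, then $\kappa'$ small, all errors become an arbitrarily small multiple of $\Lambda b^{-\nu\sigma}$.

Use these two words for each of the $d-1$ consecutive $\nu$ with $b^{-\sigma(d-1)}\tau<\Lambda b^{-\nu\sigma}\le\tau$, together with $T_1(\tau)$. The times are at most $\pi\tau^\gamma$. Since $\sin^2+\cos^2=1$, the bounds on $G$ hold with $N$ depending only on $b,d,K$. ∎

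#### A.3.2 The iteration

**Proposition A.2.** Given $c$, $M_1$ and a small $\kappa$, there are $\epsilon>0$ and a base as in Lemma A.1 with the following property. Let $w$ have mean zero and support in $[4c,1-4c]^d$, with $\|w\|_{C^s}\le M_1$ and $\|w\|_\infty\le\epsilon$. Then $F(u)=1+w$ for some $u\in\mathcal C^\sigma$ with $\partial_{a_j}u_j\in\mathcal C^s$ and $\|u\|_{C^1}\le\kappa$. Each $u_j\circ S^{j-1}$ is supported in $[3c,1-3c]^d$.

*Proof.* We choose, in order: $N$; small constants $\theta,\eta$; large constants $M_0,M$; the base; and a small $h_0$. Put $h_n=\theta^nh_0$ and $\epsilon=h_0^{s+1}$.

Constants $C$ depend only on $s,d,m,c,M_1,N$ and their subscripts. The symbols $O(\cdot)$ and $o(1)$ may depend on everything chosen before $h_0$. They refer to $h_0\to0$, uniformly in $n$.

The Bogovskiĭ operator is a right inverse of the divergence that preserves support in a cube. It is pseudodifferential of order $-1$ [4], so it maps $\mathcal C^s$ to $\mathcal C^{s+1}$ and $L^\infty$ to $L^\infty$. Combining it with (F2), we write
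$$w=\sum_{n\ge0}\operatorname{div}D_n,\qquad\|D_n\|_{K,h_n}\le C_\theta h_n^{s+1}.$$

Let $F_n$ be $F$ computed with the $n$th truncated base. In case (W) this keeps the terms of $W$ with $b^{-\nu}\ge h_n$. In case (N) it is the base itself. We construct $u^n=\sum_{i<n}v^i$ and $E_n$ such that
$$\|v_j^i\|_{K+2,h_i}\le Mh_i^\sigma,\qquad\|\partial_{a_j}v^i_j\|_{K,h_i}\le Mh_i^s,\tag{5}$$
$$1+\operatorname{div}(D_0+\dots+D_n)-F_n(u^n)=\operatorname{div}E_n,\qquad\|E_n\|_{K,h_n}\le M_0h_n^{s+1}.\tag{6}$$
We start with $u^0=0$ and $E_0=D_0$.

Assume step $n$ is reached, and write $h=h_n$, $E=E_n$. By (5), $\|u^n\|_{C^{1+\beta}}=o(1)$. The truncated layers, their compositions and their inverses are *tame*: they are $C^1$-close to the identity, their derivatives are bounded in $C^\beta$, and
$$\nabla^l=O(h^{1+\beta-l})\qquad(2\le l\le K+2).$$

*Step 1: approximating $E$ by words.* Let $A_j=(S^{j-1})_h$, where $S^{j-1}$ is the truncated chart. It is tame to all orders, and $\|A_j-S^{j-1}\|_{K+2,h}=O(h^{1+\beta})$.

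By (F1), $\|u^n\|_{\mathcal C^\sigma}\le C_\theta M$, and we choose the base for this bound. Take the words of Lemma A.1 with $\tau=\eta h$, but build them with the charts $A_j$. This changes them by $O(h^{1+\beta})=o(\tau)$, so the bounds on $G$ persist with $2N$.

Each move $T$ satisfies $DT=(DA_j\circ T)^{-1}DA_j=I+O(h^{\gamma\beta})$ and is tame. Hence $h^{l-1}\nabla^l(\Psi_i-\mathrm{id})=o(1)$ and $h^l\nabla^lG=o(1)$ for every $l\ge1$.

Let $\bar E=E_{\eta h}$ be the smoothing of $E$, and set $(\rho_i)=G^\top(GG^\top)^{-1}\bar E/\tau$. Then $\sum_i\rho_i(\Psi_i-\mathrm{id})=\bar E$. With $\Psi_{i,\lambda}=\mathrm{id}+\lambda(\Psi_i-\mathrm{id})$, identity (1) gives
$$\sum_i(\Psi_i^*\rho_i-\rho_i)=\operatorname{div}\hat E,\qquad\hat E=\sum_i\int_0^1(\rho_i\circ\Psi_{i,\lambda})\operatorname{adj}(D\Psi_{i,\lambda})(\Psi_i-\mathrm{id})\,d\lambda.$$
Since $\|\Psi_i-\mathrm{id}\|_{K+1,h}\le C\eta h$, we have
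$$\|\hat E\|_{K,h}\le C\|E\|_{K,h},\qquad\|\hat E-E\|_{K-1,h}\le C\eta\|E\|_{K,h}.$$
Take $\eta=\theta^K$. As $K>s+1$, for small $\theta$ we obtain
$$\|E-\hat E\|_{K,\theta h}\le C(\eta+\theta^K)M_0h^{s+1}\le\tfrac14M_0(\theta h)^{s+1}.\tag{7}$$

*Step 2: distributing the correction among the layers.* Each $\Psi_i^*\rho_i-\rho_i$ telescopes into terms $T^*\rho-\rho$, where $T=T_j(t)$ is a move and $\rho$ is the pullback of $\rho_i$ by a subword. Such a term equals
$$A_j^*(\partial_{a_j}p),\qquad p(y)=\int_0^t\big((A_j^{-1})^*\rho\big)(y+t'a_j)\,dt'.$$
Collecting terms, $\operatorname{div}\hat E=\sum_jA_j^*(\partial_{a_j}p_j)$, where
$$\|p_j\|_{K+2,h}\le C_\eta M_0h^{s+\gamma},\qquad\|\partial_{a_j}p_j\|_{K,h}\le C_\eta M_0h^s.$$
Let $q_j=\det D(V^m\circ\cdots\circ V^{j+1})\circ V^j$, and define $v_j^n=p_j/(q_j)_h$. We have $1/2\le(q_j)_h\le2$ and $\nabla^l(q_j)_h=O(h^{\beta-l})$ for $l\ge1$. Since $\gamma+\beta>1$, the bounds (5) hold for $v^n$ with $M=C_\eta M_0$.

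*Step 3: the nonlinear error.* Let a subscript $\lambda$ refer to $u^n+\lambda v^n$. Direct differentiation gives
$$\partial_\lambda F_n(u^n+\lambda v^n)=\sum_j(S_\lambda^{j-1})^*\,\partial_{a_j}(q_{j,\lambda}v_j^n).$$
Tameness and (5) give $\|S_\lambda^{j-1}-A_j\|_{K+1,h}=O(h^{1+\beta})$ and $\|q_{j,\lambda}-(q_j)_h\|_{K,h}=O(h^\beta)$. Write this sum and the sum in Step 2 as divergences by (1), and subtract. We find
$$F_n(u^{n+1})-F_n(u^n)=\operatorname{div}(\hat E+E'),\qquad\|E'\|_{K,h}=O(h^{\sigma+\beta}).$$

*Step 4: updating the base in case (W).* The new terms of $W$ form a derivative $\Omega'(x_d)$, with $\Omega_d=0$ and $\|\Omega\|_{K+2,h}=O(h^{\sigma+1})$. Add $\lambda\Omega'$ to $B^2$, and put $\rho=\det DV^3$. The $\lambda$-derivative of the Jacobian is $(S^2_\lambda)^*(\Omega'\cdot\nabla\rho)$, and
$$\Omega'\cdot\nabla\rho=\operatorname{div}\big((\Omega\cdot\nabla\rho)e_d-(\partial_d\rho)\Omega\big).$$
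Since $\|\nabla\rho\|_{K,h}=O(h^{\beta-1})$, identity (1) gives
$$F_{n+1}(u^{n+1})-F_n(u^{n+1})=\operatorname{div}E'',\qquad\|E''\|_{K,h}=O(h^{\sigma+\beta}).$$
In case (N), put $E''=0$.

*Closing the induction.* Set $E_{n+1}=D_{n+1}+(E-\hat E)-E'-E''$. Since $\sigma+\beta>s+1$, estimate (7) gives (6) at step $n+1$, for $M_0=2C_\theta$ and small $h_0$.

At step $n$, the union of the supports of $E$ and of the $u_j\circ S^{j-1}$ grows by $O(h_n^\gamma)$. The total growth is $o(1)$, so the supports stay in $[3c,1-3c]^d$. By (5) and (F1), $u^n$ converges in $C^1$ to a limit $u$ with the stated regularity. Passing to the limit in (6) gives $F(u)=1+w$. ∎

#### A.3.3 Return to the cube

Write $f=f_0+f_1$ as in Section A.2. Let $R$ be the KR map from $\tilde f=f_0+(f_1)_\lambda$ to the uniform density, in the ordering of the first layer. For small $\lambda$, this map is smooth, and $R$ and $R^{-1}$ are bounded in $C^s$ uniformly in $\lambda$.

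Thus $R\#f=(f/\tilde f)\circ R^{-1}=1+w$, where $w$ has mean zero, is bounded in $C^s$, and is supported in a fixed cube $[4c,1-4c]^d$. Moreover $\|w\|_\infty\to0$ as $\lambda\to0$. Apply Proposition A.2 with $\kappa\ll c$, and then fix $\lambda$.

Take $\chi\in C_c^\infty(0,1)$ equal to $1$ on $[c,1-c]$, and put
$$\hat B^j_k=x_k+\chi(x_k)(B^j_k-x_k),\qquad\hat V^j=\hat B^j+u_ja_j.$$
For small $\kappa$, the $\hat V^j$ lie in $\mathcal T(s,\sigma)$ in their respective orderings. Let $q$ be the pushforward of the uniform density by $\hat B^m\circ\cdots\circ\hat B^1$. It lies in $\mathcal C^\sigma$, because each $\det D\hat B^j$ does.

We claim that $(\hat V^m\circ\cdots\circ\hat V^1)^*q=1+w$. For points of $[2c,1-2c]^d$, the cutoffs are inactive and $q=1$ at the image, so the left side is $F(u)$. For the other points, the $u_j$ are inactive and both sides equal $1$.

Finally, precompose $\hat V^1$ with $R$, and postcompose $\hat V^m$ with the KR map from $q$ to $g$ in the $m$th ordering. This is the required flow. ∎

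### A.4 Proof of Theorem 4.1

Let $Q_0=(1/4,3/4)^d$. The next lemma is used for both impossibility results.

**Lemma A.3.** Consider countably many families $(\Phi_h)$ of smooth functions on $Q$, each with $\|\Phi_h\|_{K,h}=O(\sqrt{\log(1/h)})$. There is a density $f$ satisfying Assumption 2.1 such that, for each family, along some sequence $h\to0$,
$$\log f=\frac{h^s\Phi_h}{\log(1/h)}+P_h+O(h^{2s})\ \text{ on }Q_0,\qquad\|P_h\|_{C^K}=O(\log(1/h)).\tag{8}$$

*Proof.* List the families so that each appears infinitely often. Choose $h_\nu\le h_{\nu-1}^2$ so small that the $\nu$th term $h_\nu^s\Phi_{h_\nu}/\log(1/h_\nu)$ has $C^s$ norm at most $2^{-\nu}$, and the sum of the earlier terms has $C^K$ norm at most $\log(1/h_\nu)$. Multiply the sum by a cutoff equal to $1$ on $Q_0$, exponentiate, and normalize. ∎

For vector fields $X_j$ and a word $I=(i_1,\dots,i_l)$, write $X_I=X_{i_1}\cdots X_{i_l}$.

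**Lemma A.4.** Let $X_1,\dots,X_m$ be nonvanishing $C^{k-1}$ vector fields on an open subset of $\mathbb R^d$, with $m,k,d$ as in Theorem 4.1. There are a point $x_0$ and a polynomial $\psi$ with rational coefficients such that $\nabla\psi(x_0)\ne0$ and $X_I\psi(x_0)=0$ for $1\le|I|\le k$.

*Proof.* After shrinking the open set, the functionals $\psi\mapsto X_I\psi(x)$ span a space of constant dimension $n\le m+\dots+m^k$. Place the origin in this set, and choose a basis $I_1,\dots,I_n$ there greedily, by increasing length. It remains a basis nearby. Put $L\psi=(X_{I_\alpha}\psi)_{\alpha\le n}$.

It suffices to find a linear form $z\ne0$, a polynomial $q$, and an $n$-dimensional subspace $Z$ such that
$$Lz(0)=0,\qquad\nabla q(0)=0,\qquad Lq(x)=Jx+o(|x|)\ \text{ on }Z,$$
with $J:Z\to\mathbb R^n$ invertible. Indeed, take $\psi=z+cq/\epsilon$, with $c$ small and fixed. On the ball of radius $\epsilon$ in $Z$, we have $\nabla\psi\ne0$ and $L\psi=cJx/\epsilon+o(1)$ as $\epsilon\to0$. By Brouwer degree, $L\psi$ has a zero there. This persists under a small perturbation of the coefficients.

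If $k=1$, let $Z$ be the span of the $X_j(0)$. Take $z$ vanishing on $Z$, and $q=|x|^2/2$.

Otherwise $d\ge2n$, so there are independent linear forms $z_1,\dots,z_n$ with $Lz_\alpha(0)=0$. Let $Z$ be a complement of their common kernel. Choose polynomials $p_\alpha$ with $p_\alpha(0)=0$ and $Lp_\alpha(0)=e_\alpha$. By the greedy choice, $X_Ip_\alpha(0)=0$ whenever $|I|<|I_\alpha|$. Take $z=z_1$ and $q=\sum_\alpha z_\alpha p_\alpha$. By Leibniz's rule,
$$X_{I_{\alpha'}}(z_\alpha p_\alpha)=z_\alpha\,X_{I_{\alpha'}}p_\alpha+\sum X_{I'}z_\alpha\cdot X_{I''}p_\alpha,$$
where the sum runs over splittings of $I_{\alpha'}$ into subwords with $I'$ nonempty. The first term is $z_\alpha\delta_{\alpha\alpha'}+o(|x|)$. In the other terms, the first factor is continuous and vanishes at $0$.

- If $|I''|<|I_\alpha|$, the second factor is $C^1$ and vanishes at $0$. The term is $o(|x|)$.
- Otherwise $|I_{\alpha'}|>|I_\alpha|$ and $|I'|<k$. The first factor is then $C^1$, and the term is linear up to $o(|x|)$.

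So $J$ is unitriangular in the coordinates $z_\alpha$. ∎

*Proof of Theorem 4.1.* Apply Lemma A.3 to the families $\Phi_h=\cos(\psi/h+\ell/h^{\gamma'})$. Here $\psi$ is a rational polynomial, $\ell$ is a rational linear form, and $\gamma'\in(0,1)$ is rational.

Suppose that a flow violates the bound. We may assume $\sigma\le s+1$. Then $\sigma-s>1/\min\{\sigma,k+1\}$. Choose a non-integer $\rho\in(1,\min\{\sigma,k+1\})$ with $1/\rho<\sigma-s$, and decrease $k$ to $\lfloor\rho\rfloor$. Put $\beta=\min\{1,\rho-1\}$, and choose $\gamma$ and a rational $\gamma'$ with
$$1/\rho<\gamma<\gamma'<\min\{\sigma-s,\,1/(\rho-1)\}.$$
Let $\delta=h^\gamma$ and $\delta'=h^{\gamma'}$. Then $\delta^\rho=o(h)$ and $h^\beta\le\delta^{\rho-1}$.

The fields $X_j=(DS^{j-1})^{-1}a_j$ are of class $C^{\rho-1}$. Take $x_0\in Q_0$ and $\psi$ from Lemma A.4. Choose $\ell$ with $X_j\ell(x_0)\ne0$ for all $j$, and a vector $e$ with $e\cdot\nabla\psi(x_0)=\pi$. Let $h\to0$ along the sequence in (8) for this family, and fix a small $\varepsilon>0$.

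*A cutoff adapted to the flow.* Let $\varrho(x)$ be the infimum of the times needed to reach $x$ from $x_0$ with velocity
$$\delta\sum_jc_jX_j+\delta^\rho c_0,\qquad|c_j|\le1,\quad c_0\in\mathbb R^d,\ |c_0|\le1.$$
The set $\{\varrho\le1\}$ has volume $\gtrsim\delta^{\rho d}$. By the pigeonhole principle, some dyadic $R\in[1,C_\varepsilon]$ satisfies $|\{\varrho\le2R\}|\le h^{-\varepsilon}|\{\varrho\le R\}|$.

Put $\chi=\min\{1,(2-\varrho/R)_+\}$. It is supported within $O(\delta)$ of $x_0$, and almost everywhere
$$|X_j\chi|\le1/\delta,\qquad|\nabla\chi|\le\delta^{-\rho},\qquad|\operatorname{supp}\chi|\le h^{-\varepsilon}\textstyle\int\chi.$$

Replace the $X_j$ by their Taylor polynomials of degree $k-1$ at $x_0$, and drop $c_0$. By Gronwall's lemma, this moves each path of duration $O(1)$ by $O(\delta^\rho)$. Along the new paths, Taylor expansion and Lemma A.4 give $\psi-\psi(x_0)=O(\delta^{k+1})$. Hence
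$$\psi=\psi(x_0)+o(h)\quad\text{on }\operatorname{supp}\chi.\tag{9}$$

*Two oscillatory estimates.* Define $\mathcal I(p)=\int\chi e^{-\mathrm i\ell/\delta'}p\,\big/\int\chi$. Let $A=S^{j-1}(\cdot+lhe)$ with $0\le l\le K$.

In the coordinates $y=A(x)$, the derivative $\partial_{a_j}$ is the field $X_j+O(h^\beta)$. Thus $\partial_{a_j}\chi=O(1/\delta)$. On $\operatorname{supp}\chi$, both $\det DA$ and $\partial_{a_j}\ell$ are nonzero constants up to $O(\delta^\beta)$. Let $H$ be constant along $a_j$, and let $p$ be $C^1$. Integration by parts along $a_j$ gives
$$|\mathcal I(H\circ A)|\lesssim h^{-\varepsilon}(\delta'/\delta+\delta^\beta)\|H\|_\infty,\tag{10}$$
$$|\mathcal I((\partial_{a_j}p)\circ A)|\lesssim h^{-\varepsilon}\|p\|_\infty/\delta'+\delta^\beta\|\partial_{a_j}p\|_\infty.\tag{11}$$

*The lower bound.* Let $\Delta$ be the $K$th difference with step $he$. By (9), on $\operatorname{supp}\chi$,
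$$\Delta\Phi_h=(-2)^K\cos\big(\psi(x_0)/h+\ell/\delta'\big)+o(1).$$
Apply (10) with $H=1$ and $2\ell$ in place of $\ell$. It gives $|\mathcal I(\Delta\Phi_h)|\to2^{K-1}$. By (8),
$$|\mathcal I(\Delta\log f)|\gtrsim h^s/\log(1/h).\tag{12}$$

*The upper bound.* Put $p_j=a_j\cdot V^j$. Then
$$\log f=\sum_j\big[\log\partial_{a_j}p_j+H_j\big]\circ S^{j-1},$$
where $H_j\in\mathcal C^s$ collects the other diagonal terms and is constant along $a_j$.

Smooth $p_j$ and $H_j$ at scale $\lambda=h^{1-\varepsilon}$. The smoothed sum has $\mathcal C^\sigma$ norm $O(\lambda^{s-\sigma})$, so its image under $\Delta$ is $O(h^{s+\varepsilon(\sigma-s)})$.

The remainder $H_j-(H_j)_\lambda$ is $O(\lambda^s)$ and constant along $a_j$. On the relevant ball of radius $O(\delta)$,
$$\log\partial_{a_j}p_j-\log\partial_{a_j}(p_j)_\lambda=\text{const}\cdot\partial_{a_j}\big(p_j-(p_j)_\lambda\big)+O(\lambda^s\delta^\beta).$$
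Here $p_j-(p_j)_\lambda$ is $O(\lambda^\sigma)$, and its derivative along $a_j$ is $O(\lambda^s)$. Applying (10) and (11) to each translate in $\Delta$, we get
$$|\mathcal I(\Delta\log f)|\lesssim h^{s+\varepsilon(\sigma-s)}+h^{-\varepsilon}\lambda^s(\delta'/\delta+\delta^\beta)+h^{-\varepsilon}\lambda^\sigma/\delta'.$$
Since $\gamma<\gamma'<\sigma-s$, every exponent of $h$ exceeds $s$ for small $\varepsilon$. This contradicts (12). ∎

### A.5 Proof of Theorem 4.2

Fix a non-integer $\sigma\in(s+1/2,s+1)$, so that $\sigma>3/2$. Put $n=d-1\ge3$. Fix a small $\varepsilon>0$, and a nonzero $\omega\in C_c^\infty(\mathbb R^{n-1})$ whose moments vanish up to order $K/\varepsilon$.

Let $O\subset\mathbb R^n$ be an open cube with coordinates $(t,z)\in\mathbb R\times\mathbb R^{n-1}$, and let $M\ge1$. Let $\mathcal K(O,M)$ be the set of pairs $(\Gamma,c)$ with $C^\sigma(O)$ norms at most $M$ such that:

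- $\Gamma:O\to[0,1]^n$ is $M$-bi-Lipschitz;
- the scalar function $c$ vanishes unless $t$ lies in the middle half of its range;
- $\int c(t,z)^2dt\ge1/M$ for all $z$.

**Lemma A.5.** For every small $h$ there is a smooth function $R$ on $[0,1]^n$ with $\|R\|_{K,h}\lesssim\sqrt{\log(1/h)}$ and the following property. For every $(\Gamma,c)\in\mathcal K(O,M)$, there is $z_0$ in the middle half of the cross-section of $O$ such that
$$\Big|h^{1-n}\int c(t,z)\,\omega\Big(\frac{z-z_0}h\Big)R(\Gamma(t,z))\,dt\,dz\Big|\gtrsim h^{1/2}.$$
The constants do not depend on $(\Gamma,c)$ or $h$.

*Proof.* Take $\varphi\in C_c^\infty(\mathbb R^n)$ with $\hat\varphi>0$. Let $R$ be white noise convolved with $h^{-n/2}\varphi(\cdot/h)$. The norm bound holds with probability tending to one.

Let $z_0$ run over a grid of mesh $C_Mh$, with $N_h\asymp h^{1-n}$ points. The integrals form a vector $\mathcal J(\Gamma,c)$ of independent centered Gaussians. We measure it in the root mean square norm $|\cdot|$.

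Each entry is $\int\vartheta R$, for a function $\vartheta$ supported in a tube of width $O(h)$. It satisfies
$$\|\vartheta\|_2^2\asymp h^{1-n},\qquad\|\vartheta(\cdot+y)-\vartheta\|_2\lesssim(|y|/h)^{1/2}\|\vartheta\|_2.$$
So half of the mass of $|\hat\vartheta|^2$ lies in $|\xi|\le C/h$, and the variance is $\asymp h^n\|\vartheta\|_2^2\asymp h$. Thus $|\mathcal J(\Gamma,c)|\gtrsim h^{1/2}$ outside an event of probability $e^{-c'N_h}$.

We make this uniform by chaining [7]. The class $\mathcal K(O,M)$ has $\eta h$-nets in supremum norm of log-cardinality $O((\eta h)^{-n/\sigma})$. For two pairs at distance $O(\eta h)$, the integrand $cR\circ\Gamma-\tilde cR\circ\tilde\Gamma$ has variance $O(\eta^2)$ and range of dependence $O(h)$. So the entries of the difference of the two vectors are independent, with variance $O(\eta^2h)$.

Let $\eta$ decrease dyadically from $h^\varepsilon$ to about $h^{1/2+\varepsilon}$. Since $n/\sigma<n-1$, the coarsest net has log-cardinality $o(N_h)$ for small $\varepsilon$. With high probability, the lower bound therefore holds on all of it.

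By Gaussian concentration, with high probability all links at level $\eta$ have norm
$$\lesssim h^{1/2}\Big[\eta+\big(\eta^2(\eta h)^{-n/\sigma}h^{n-1}\big)^{1/2}\Big].$$
The expression $\eta^2(\eta h)^{-n/\sigma}h^{n-1}$ is monotone in $\eta$. It is a positive power of $h$ at $\eta=h^\varepsilon$, by the choice just made. It is also a positive power at $\eta=h^{1/2+\varepsilon}$, provided $\sigma>3/2+\varepsilon$. So the links sum to $o(h^{1/2})$.

Below the finest net, the bound on $\|R\|_{1,h}$ gives an error $O(h^{1/2+\varepsilon}\sqrt{\log(1/h)})$. Hence $|\mathcal J|\gtrsim h^{1/2}$ on all of $\mathcal K(O,M)$ with positive probability. ∎

*Proof of Theorem 4.2.* Apply Lemma A.3 to the families $\Phi_h(x)=x_iR(x_{-i})$. Here $i\le d$, and $R$ comes from Lemma A.5 for a rational cube $O$ and an integer $M$.

Suppose that $V^2\circ V^1$ has smoothness $\sigma$ and pushes the resulting $f$ to the uniform density. Let $a_1=e_i$ and $T=(V^1)^{-1}$. Then
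$$\log f\circ T=\log\det DV^2-\log\det DT.\tag{13}$$
Write $y=(y_i,t,z)$, where $t$ is the coordinate along $a_2$ if $a_2\ne a_1$, and any other coordinate otherwise. By triangularity, $T(y)=(T_i(y),\Gamma(t,z))$.

Choose a rational box $O_1\times O$ that $T$ maps into $Q_0$. Let $\zeta_1(y_i)$ and $\zeta(t)$ be nonnegative, nonzero bump functions supported in the middle halves of the corresponding sides. Put
$$\Theta(y)=h^{1-n}\zeta_1'(y_i)\,\zeta'(t)\,\omega\Big(\frac{z-z_0}h\Big),\qquad c(t,z)=\zeta'(t)\int\zeta_1'(y_i)T_i(y)\,dy_i.$$
Since $\partial_iT_i>0$, we have $(\Gamma,c)\in\mathcal K(O,M)$ for some $M$. Also $\|\Theta\|_1=O(1)$.

The vanishing moments of $\omega$ give $\int\Theta\,(P_h\circ T)=O(h^\sigma\log(1/h))$. By (8) and Lemma A.5, along a sequence $h\to0$ and for suitable $z_0$,
$$\Big|\int\Theta\,\log f\circ T\Big|\gtrsim h^{s+1/2}/\log(1/h).\tag{14}$$

On the other hand, $\Theta$ has mean zero on every line parallel to $a_1$ or $a_2$. So it annihilates all diagonal terms in (13) except the two leading ones. Each of these has the form $\log\partial_ap$, with $a\in\{a_1,a_2\}$, $p\in\mathcal C^\sigma$ and $\partial_ap\in\mathcal C^s$. With $\lambda=h^{1-\varepsilon}$,
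$$\log\partial_ap=\log\partial_ap_\lambda+\frac{\partial_a(p-p_\lambda)}{\partial_ap_\lambda}+O(\lambda^{2s}).$$
The first term has $l$th derivatives $O(\lambda^{-l})$, so by the vanishing moments it contributes $O(h^K)$. For the second, integrate by parts along $a$. Since $\partial_a^2p_\lambda=O(\log(1/\lambda))$, it contributes $O(\lambda^\sigma\log(1/\lambda))$.

As $2s\ge\sigma$, the left side of (14) is $O(h^{(1-\varepsilon)\sigma}\log(1/h))$. This is a contradiction when $(1-\varepsilon)\sigma>s+1/2$, which holds for small $\varepsilon$. ∎
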